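\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}

\def\Equiv{\Longleftrightarrow}
\def\QPCR{{\bf QPC(R)}}
\def\NEXP{{\bf NEXP}}
\def\NP{{\bf NP}}
\def\PqR{\Pi^q_1(R)}
\def\SqR{\Sigma^q_1(R)}
\def\vv{\vec{v}}
\def\blank{{\sqcup}}

\begin{document}

\begin{center}
{\large\bf A Short Proof that Quantified Relativized\\
Propositional Satisfiability is NEXP-Complete}\\
Working paper, January, 2027
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Motivation:}\\
Cook [3] proved that satisfiability is \NEXP-complete for quantified
propositional formulas with a relation symbol $R$, even if all quantifiers
are universal and stand in front. His reduction, found with Rackoff, has
linear length, and it yields an exponential lower bound for every proof
system. We give a simpler proof of these results (Theorem 3, Lemma 1A and
the Corollary of [3]).

The reduction in [3] stores a computation tableau in $R$. The formula must
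then relate neighbouring binary addresses, and it simulates a decoding
circuit to load the input. We instead let a linear-space machine check the
computation. A whole configuration of that machine fits into the
{\em arguments} of $R$, so the formula need only describe a set of
configurations which contains the first one, is closed under steps, and
avoids rejection. This takes four kinds of clause, with no tableau, no
arithmetic and no circuit in them. The input is copied into one unit clause,
and the linear length is visible at a glance.

{\bf Syntax and Semantics:}\\
We follow [3]. The formulas of \QPCR\ are generated from atoms and $0,1$ by
$\wedge,\vee,\neg$, quantifiers over atoms, and the rule that
$R(A_1,...,A_k)$ is a formula whenever the $A_i$ are, for any $k\geq 0$.
A structure gives truth values to the atoms and interprets $R$ as a subset
of $\{0,1\}^*$. Quantifiers range over $\{0,1\}$, and $R(A_1,...,A_k)$ holds
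when the string of values of its arguments belongs to that subset.
A formula is {\em satisfiable} if some structure makes it true, and
{\em valid} if all do.

{\bf Notation:} $\PqR$ and $\SqR$ consist of the formulas $\forall\vv\,B$
and $\exists\vv\,B$, respectively, with $B$ quantifier-free. We write
$A\supset B$ for $\neg A\vee B$, and $|A|$ for the number of symbols in $A$,
an atom counting as one symbol. Throughout, $x$ is a binary string, $n=|x|$,
and $\blank$ is the blank.

Our nondeterministic Turing machines (NTMs) have any fixed number of two-way
infinite tapes and one accepting state. The heads start on cell 0, and the
input occupies cells $1,...,n$ of the first tape. An {\em instruction} gives
an old state, a new state, and for each tape a symbol read, a symbol
written, and a move in $\{-1,0,1\}$.

\begin{center}
{\large\bf The Reduction}
\end{center}

{\bf Theorem 1:} (Cook [3]) Satisfiability is \NEXP-complete, both for
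\QPCR\ and for $\PqR$. Moreover, for each NTM $M$ there is a polynomial time
map $x\mapsto F_M(x)$ into $\PqR$ such that $|F_M(x)|=O(n+1)$ and
\begin{equation}\label{main}
 F_M(x)\mbox{ is satisfiable}\ \Equiv\
 M\mbox{ accepts $x$ within $2^n$ steps.}
\end{equation}

{\bf Proof:} For membership in \NEXP, guess the free atoms of the given
formula $A$ and the restriction of $R$ to strings of length at most $|A|$.
Then evaluate $A$ recursively, trying both values at each quantifier. There
are at most $|A|2^{|A|}$ recursive calls.

Hardness follows from (\ref{main}) by padding. Given $L\in\NEXP$, let $M$
erase the suffix of the form $10^j$ from its input and run the machine for
$L$ on what is left. For a large enough polynomial $p$, the map
$y\mapsto F_M(y10^{p(|y|)})$ reduces $L$ to $\PqR$ satisfiability.

The map $F_M$ is obtained by applying Lemma 2 below to the machine supplied
by Lemma 1. $\Box$

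{\bf Definition 1:} A {\em checker} $V$ is a deterministic one-tape machine
with alphabet $\Sigma$, a rejecting state $q_{\rm rej}$, a finite set
$\Delta$ of {\em answers}, and an integer constant $c\geq 1$. On input $x$
its tape is a ring of $m+1$ cells, where $m=c(n+1)$. A {\em configuration}
is a pair $(q,u)$, where $q$ is the state and $u\in\Sigma^{m+1}$ is the ring
read rightwards from the scanned cell. The first configuration is
$(q_0,\blank x\blank^{m-n})$.

The checker runs with an oracle $f:\Sigma^n\to\Delta$. A transition
$$ (q,a,\delta)\mapsto(q',b,d) $$
applies when $V$ is in state $q$, scans $a$, and the word $w$ in the next
$n$ cells has $f(w)=\delta$. It writes $b$, moves by $d\in\{-1,0,1\}$, and
enters $q'$. We say that $V^f$ {\em passes} $x$ if it never enters
$q_{\rm rej}$.

{\bf Lemma 1:} From an NTM $M$ one can compute a checker $V$ such that $M$
accepts $x$ within $2^n$ steps iff $V^f$ passes $x$ for some $f$.

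{\bf Proof:} Add instructions that let $M$ idle in its accepting state, so
that we may ask for a computation of exactly $T=2^n$ steps. Let $\Delta$ be
the set of instructions. An oracle $f$ proposes a sequence
$\delta_0,...,\delta_{T-1}$, where $\delta_t$ is the value of $f$ on the
$n$-digit binary numeral for $t$. Every sequence is proposed by some $f$.
The checker tests the states, and then follows one cell of $M$ at a time:

\begin{enumerate}
\item Reject unless $\delta_0$ starts in the initial state, each
$\delta_{t+1}$ starts in the state where $\delta_t$ ends, and $\delta_{T-1}$
ends in the accepting state.
\item For each tape $j$ and each $i$ with $-T\leq i\leq T$, set $h$ to 0 and
$a$ to the initial symbol in cell $i$ of tape $j$. Then for $t=0,...,T-1$:
\begin{enumerate}
\item if $h=i$, reject unless $\delta_t$ reads $a$ on tape $j$, and replace
$a$ by the symbol that $\delta_t$ writes on tape $j$;
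\item add to $h$ the move of $\delta_t$ on tape $j$.
\end{enumerate}
\end{enumerate}

Consider the loop for each pair $(j,i)$ on its own. If $M$ can execute
$\delta_0,...,\delta_{t-1}$ on $x$, then by induction this loop enters round
$t$ with $h$ the position of head $j$ and $a$ the content of cell $i$ of
tape $j$ after those $t$ steps. All heads lie in $[-T,T]$, so $\delta_t$
reads the correct symbols exactly when no loop rejects in round $t$. Hence
the program passes $x$ iff the sequence is an accepting computation.

The program keeps $j$, $a$ and the current instruction in its finite
control. On the tape it keeps $x$, the counters $t,i,h$, and one more
counter for locating the $i$th letter of $x$, in separate fields of $O(n+1)$
cells. It only initializes, compares, increments and decrements these
counters, which one head can do in place. So for a suitable absolute
constant $c$ it fits into the ring. To obtain $\delta_t$ it moves to the
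cell just left of the $n$ digits of $t$; at all other times it ignores the
oracle. Thus the oracle sees only $t$, and every loop reads the same
sequence. $\Box$

{\bf Lemma 2:} For each checker $V$ there is a polynomial time map
$x\mapsto F(x)$ into $\PqR$ such that $|F(x)|=O(n+1)$, and $F(x)$ is
satisfiable iff $V^f$ passes $x$ for some $f$.

{\bf Proof:} After adding unused letters, identify $\Sigma$ with
$\{0,1\}^s$. Name the states and answers by distinct bit strings, all of one
length. Let $\vv=v_1...v_m$ be a list of $m$ blocks of $s$ atoms each, so
that $\vv$ ranges over $\Sigma^m$. Inside $R$, bit strings and blocks are
concatenated into a single argument list. Let $\rho$ move the first block of
a list to the end. Then writing $b$ and moving by $d$ turns the ring $a\vv$
into $\rho^d(b\vv)$, which is just a reordering of the arguments.

Take $F(x)$ to be $\forall\vv$ followed by the conjunction of
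\begin{align}
 &\textstyle\bigvee_{\delta\in\Delta}R(\delta,v_1...v_n) \label{guess}\\
 &R(q_0,\blank x\blank^{m-n}) \label{start}\\
 &\big(R(q,a\vv)\wedge R(\delta,v_1...v_n)\big)\supset
       R(q',\rho^d(b\vv)) \label{step}\\
 &\neg R(q_{\rm rej},a\vv) \label{safe}
\end{align}
with one copy of (\ref{step}) for each transition
$(q,a,\delta)\mapsto(q',b,d)$, and one copy of (\ref{safe}) for each
$a\in\Sigma$. The number of occurrences of $R$ depends only on $V$, and each
has $O(n+1)$ arguments, all atoms or constants. This gives the bounds on
length and time.

Suppose $V^f$ passes $x$. Let $R$ consist of the pairs $(f(w),w)$ for
$w\in\Sigma^n$, together with the configurations that $V^f$ reaches on $x$.
The two kinds of string cannot be confused, since states and answers have
different names. Then (\ref{guess}) holds because $f$ is total,
(\ref{start}) and (\ref{step}) hold by the definition of reachability, and
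(\ref{safe}) holds because $V^f$ never rejects.

Conversely, suppose $R$ satisfies $F(x)$. By (\ref{guess}) we can choose,
for each $w\in\Sigma^n$, an answer $f(w)$ with $R(f(w),w)$. By (\ref{start})
and (\ref{step}), every configuration that $V^f$ reaches on $x$ lies in $R$.
By (\ref{safe}), none of them is rejecting. $\Box$

This completes the proof of Theorem 1.

{\bf Remark:} For fixed $M$ the matrix of $F_M(x)$ is a conjunction of a
fixed number of clauses, all Horn except (\ref{guess}). The bits of $x$
occur only in (\ref{start}). Other machine conventions affect only the
program in Lemma 1. For instance, a one-way tape adds the test $h\geq 0$.

\begin{center}
{\large\bf The Lower Bound}
\end{center}

A {\em proof system} is a polynomial time relation ``$P$ is a proof of $A$''
under which only valid formulas have proofs. We write $|P|$ for the number
of bits in $P$. The argument in [3] uses a time-efficient universal NTM. We
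avoid it by applying the reduction directly to the machine that searches for
a proof.

{\bf Corollary:} For every proof system for \QPCR, or just for $\SqR$, there
are $\epsilon>0$ and valid $\SqR$ formulas $A_n$ (for all large $n$),
computable in time polynomial in $n$, such that $|A_n|=\Theta(n)$ and every
proof of $A_n$ has at least $2^{\epsilon n}$ bits. In particular, no such
system gives every valid $\SqR$ formula $A$ a proof of length $2^{o(|A|)}$.

{\bf Proof:} Let $A_M(x)$ be the $\SqR$ formula obtained from $\neg F_M(x)$
by moving the negation past the quantifiers. Lemmas 1 and 2 give a single
algorithm that computes $A_M(x)$ from $x$ and a code for $M$, in time
polynomial in $n$ for each fixed code.

Let $D$ be the following NTM. On input $x=e10^j$, where $e$ codes an NTM
$M$, it computes $A_M(x)$, guesses a string $P$, and accepts if $P$ is a
proof of $A_M(x)$. Now fix a code $e$ for $D$ itself. For $n>|e|$ let $x_n$
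be the string $e10^j$ of length $n$, and put $A_n=A_D(x_n)$. Then
$|A_n|=\Theta(n)$, and by (\ref{main})
$$ A_n\mbox{ is valid}\ \Equiv\
   D\mbox{ does not accept $x_n$ within $2^n$ steps.} $$
If $A_n$ were not valid, then $D$ would accept $x_n$, so $A_n$ would have a
proof and be valid after all. Hence $A_n$ is valid. Any proof $P$ of $A_n$
gives an accepting computation of $D$ on $x_n$ with at most $(n+|P|)^k$
steps, for a constant $k$. Therefore $(n+|P|)^k>2^n$, and $\epsilon=1/(2k)$
works for all large $n$. $\Box$

{\bf Earlier work:}\\
Besides the tableau proof, [3] mentions a proof by Morioka from succinct
circuit satisfiability. For the closely related dependency quantified
formulas, Chen, Huang, Lu and Tan [2] give two short proofs. One starts from
the \NEXP-completeness of succinct 3-colorability, and the other encodes a
tableau. The closest in plan to ours is L\"uck's proof [7] for second-order
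Boolean formulas. He quotes a characterization by quantified oracles
(Orponen [8], Baier and Wagner [1]) and then applies the Cook--Levin encoding
to a polynomial time verifier. The proofs in [2] and [7] aim at polynomial
length. Allowing the verifier unlimited time is what makes its existence
easy to prove (Lemma 1), and describing only its set of reachable
configurations is what removes the Cook--Levin encoding (Lemma 2).

The separate ingredients are old. Lemma 1 is a scaled-up form of the
folklore fact that \NP\ certificates can be checked in logarithmic space
with two-way access. Configurations serve as arguments of a predicate in
classical hardness proofs for fragments of first-order logic; see Plaisted
[9]. Rotating a word to bring the next letter to the front goes back to Post
[10]. Clauses (\ref{start})--(\ref{safe}) are the usual conditions on a
safety invariant. David, Kroening and Lewis [4] express those conditions in
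second-order propositional logic, as an application rather than as a
hardness proof. The self-reference in the Corollary is G\"odel's; for its
use on proof lengths see Fischer and Rabin [5] and Kraj\'{\i}\v{c}ek [6].
Our contribution is to combine these into a short, complete proof with the
linear bound.

{\bf Work to be done:}

$\bullet$ The formulas $A_n$ are tailored to the proof system. The Corollary
does not address the conjectures in [3] about natural families, such as the
relativized pigeonhole principle.

$\bullet$ As in [3], length is counted in symbols. Since $F_M(x)$ has
$\Theta(n)$ distinct atoms, its usual binary encoding has $\Theta(n\log n)$
bits. We have not tried to obtain linear length in bits.

{\bf References}

1. Herbert Baier and Klaus Wagner, The Analytic Polynomial-Time Hierarchy.
Mathematical Logic Quarterly 44, 1998.

2. Fa-Hsun Chen, Shen-Chang Huang, Yu-Cheng Lu, and Tony Tan, Reducing
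NEXP-complete Problems to DQBF. FMCAD 2022. arXiv:2208.06014.

3. Stephen Cook, Relativized Propositional Calculus. Working paper, 2012.
arXiv:1203.2168.

4. Cristina David, Daniel Kroening, and Matt Lewis, Second-Order
Propositional Satisfiability. arXiv:1409.4925, 2014.

5. Michael Fischer and Michael Rabin, Super-Exponential Complexity of
Presburger Arithmetic. SIAM--AMS Proceedings 7, 1974.

6. Jan Kraj\'{\i}\v{c}ek, Diagonalization in Proof Complexity. Fundamenta
Mathematicae 182, 2004.

7. Martin L\"uck, Complete Problems of Propositional Logic for the
Exponential Hierarchy. arXiv:1602.03050, 2016.

8. Pekka Orponen, Complexity Classes of Alternating Machines with Oracles.
ICALP 1983.

9. David Plaisted, Complete Problems in the First-Order Predicate Calculus.
Journal of Computer and System Sciences 29, 1984.

10. Emil Post, Formal Reductions of the General Combinatorial Decision
Problem. American Journal of Mathematics 65, 1943.

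\end{document}
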